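# Third-order discrete-time models for mechanical systems on matrix Lie groups with polytopic control constraints, and an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth control-affine systems on matrix Lie groups whose controls lie in a polytope and whose control vector fields commute, as they do for mechanical systems with configuration-dependent force directions. We construct smooth discrete-time models on the group, with a fixed finite-dimensional convex action set. On a finite horizon over which solutions stay in a compact set, their trajectories lie within Hausdorff distance $O(h^3)$ of the sampled trajectories of all measurable controls. This gives third-order accuracy for optimal control with a terminal cost and state constraints at the sampling instants, without any regularity or normality of the optimal control. The proof rests on a uniform bound on the number of switchings needed to reproduce the moments of degree at most two of a control's primitive.

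The order is sharp for trajectory sets. For a particular fully actuated spacecraft, no globally subanalytic model has error $o(h^3)$, whatever finite-dimensional memory it uses. For a particular system with noncommuting control fields, no model definable in any o-minimal structure has error $o(h^2)$.

## 1. Introduction

Phogat, Chatterjee and Banavar [12] proved a Pontryagin maximum principle (PMP) for discrete-time systems on matrix Lie groups with state and action constraints. They advocate structure-preserving models on grounds of accuracy, and they close by asking for an indirect method based on higher-order geometric integrators.

The main obstacle is that the order of an integrator is derived for smooth controls. Constrained optimal controls may jump, be singular or abnormal, or switch infinitely often, and none of this is known before the problem is solved. We therefore ask how accurately a model with finitely many parameters per step can reproduce all the admissible motions of a mechanical system, and no others.

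One line of earlier work obtains error estimates from coercivity and regularity of the optimal control problem [4, 6]. A second line makes no such assumptions. For linear systems it reaches every order [5, 8]. For nonlinear systems, the results known to us that approximate trajectories or reachable sets from both sides stop at order two. See [14], and [10] for two noncommuting control fields. The enclosure method of [15] gives explicit one-step errors $O(h^3)$, with approximating inputs that may leave the control set.

Nonlinear schemes of high order can be written in terms of iterated integrals of the control [9]. To optimize with them, however, one must know which values these integrals can take. At order three the integrals are nonlinear in the control, even for a rigid body. For a single input, their range was determined in a study of the Cartan group [3, Proposition 1], where four switchings are shown to suffice. That argument uses planar phase portraits.

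In this article we prove a switching bound for any number of inputs and any polytope. It yields third-order geometric models to which the PMP of [12] applies. We then show that order three cannot be exceeded by globally subanalytic models, and that without commutativity even order two cannot be exceeded in general.

The results are stated in §2. The third-order theorem is proved in §3, and the two barriers in §4. The Appendices contain the proofs of the corollaries and of two lemmas.

## 2. Background and Main Results

The motivating example is the attitude motion of a spacecraft,
$$\dot R=R\hat\omega,\qquad \dot\Pi=\Pi\times\omega+u,\qquad \omega=J^{-1}\Pi. \tag{2.1}$$
Here $R\in \mathrm{SO}(3)$, $\Pi\in\mathbb R^3$ is the body momentum, $J$ is the inertia matrix, and $u$ is the torque. Over a step of length $h$, the gyroscopic term integrates products of the components of $\int u$. These contributions have size $h^3$, so a third-order model has to reproduce them.

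More generally, let $G$ be a matrix Lie group and consider
$$\dot\xi=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi),\qquad u(\tau)\in U,\qquad \xi(0)=\bar\xi, \tag{2.2}$$
where $\xi=(q,x)\in G\times\mathbb R^{n_x}$ and $\tau\in[0,T]$. Controls are measurable, distances are those of the ambient Euclidean space, and $h=T/N$.

**Assumption 2.1.**

- **(A-i)** The fields $f_0,\dots,f_m$ are smooth. All solutions of (2.2) exist on $[0,T]$ and stay in one compact set.
- **(A-ii)** $[f_i,f_j]=0$ for $1\le i,j\le m$.
- **(A-iii)** $U\subset\mathbb R^m$ is a nonempty compact convex polytope with at most $\ell$ facets.

Condition (A-ii) does not involve the drift. It holds whenever $f_i=(0,b_i(q))$ for $i\geq 1$, and thus covers both fully actuated and underactuated mechanical systems.

**Definition 2.2.** A *discrete-time model* consists of a transition set $\mathcal G\subset\mathbb R\times\mathbb R^k\times\mathbb R^k$, an initial set $\mathcal I\subset\mathbb R\times\mathbb R^k$, and an output map $\pi$ from $\mathbb R\times\mathbb R^k$ to the ambient state space. Its *trajectories* are the sequences $(\pi(h,\eta_t))_{t=0}^N$ with
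$$(h,\eta_0)\in\mathcal I,\qquad (h,\eta_t,\eta_{t+1})\in\mathcal G.$$
Its *error* $e(N)$ is the Hausdorff distance, in the maximum norm over $t$, between its set of trajectories and the set of sampled solutions $(\xi(th))_{t=0}^N$ of (2.2).

Equivalently, $e(N)$ is the worst error in the optimal value over all costs that are $1$-Lipschitz functions of the sampled trajectory. The dimension $k$ is arbitrary but independent of $N$, so $\eta$ may hold a clock, past states, or other memory.

The exact sampled system is a model with zero error. We therefore need a notion of a model given by finite formulas.

**Definition 2.3** ([7]). An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^n$, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. The *globally subanalytic* sets form the o-minimal structure generated by analytic functions restricted to compact boxes. A model is *definable* if $\mathcal G$, $\mathcal I$ and the graph of $\pi$ are definable. It is *analytic* if they are globally subanalytic.

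Runge–Kutta, variational and multistep schemes are analytic models when their formulas are analytic on compact boxes. Implicit equations, saturations and variable switching times are allowed.

We now describe the proposed model. Let $\Phi_u^\tau$ be any integrator on $G\times\mathbb R^{n_x}$ of order at least three for *constant* controls, such as one from [11]. Thus $\Phi_u^\tau(\xi)$ is smooth in $(\tau,u,\xi)$ for small $|\tau|$, and differs from the exact flow by $O(\tau^4)$, uniformly on compact sets. With $\Delta_K=\{\theta\in\mathbb R^K_+:\sum\theta_i=1\}$, put
$$\xi_{t+1}=\Phi_{u^K}^{h\theta_K}\circ\cdots\circ\Phi_{u^1}^{h\theta_1}(\xi_t),\qquad \xi_0=\bar\xi. \tag{2.3}$$
The action $(\theta,u^1,\dots,u^K)\in\Delta_K\times U^K$ is chosen anew at each $t$. A sequence of actions defines an admissible step control for (2.2).

For a control $u:[0,1]\to U$, define
$$v=(1,u),\qquad z(s)=\int_0^s v,\qquad M(u)=\Big(z(1),\ \int_0^1z\,ds,\ \int_0^1zz^\top ds\Big). \tag{2.4}$$
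The coordinates of $v$ and $z$ are indexed by $0,\dots,m$.

**Theorem 2.4 (Third-order model).** *There is an integer $K$, depending only on $m$ and $\ell$, with the following properties.*

1. *Under (A-iii), for every control $u:[0,1]\to U$ there is a step control $\bar u:[0,1]\to U$ with at most $K$ pieces such that $M(\bar u)=M(u)$.*
2. *Under Assumption 2.1, the model (2.3) satisfies $e(N)\le Ch^3$ for all large $N$, with $C$ independent of $N$. Each of its trajectories is within $Ch^3$ of the sampled solution driven by the corresponding step control.*

**Theorem 2.5 (Order barriers).** *Let $T>0$.*

1. *Consider the spacecraft (2.1) with*
$$J=\begin{pmatrix}4&0&0\\0&2&-1\\0&-1&4\end{pmatrix},\qquad U=[-1,1]^3,\qquad R(0)=I,\quad\Pi(0)=0.$$
*Every analytic model satisfies $\liminf_{N\to\infty}N^3e(N)>0$.*
2. *Consider, with $U=\Delta_4$ and $x(0)=0$, the system*
$$\begin{aligned}\dot x_1&=u_1-u_3,&\dot x_3&=x_1u_2+x_2u_3,\\ \dot x_2&=u_2-u_4,&\dot x_4&=x_2^2(u_1+u_3)+x_1^2(u_2+u_4),\end{aligned} \tag{2.5}$$
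*which satisfies (A-i) and (A-iii). Every model definable in an o-minimal structure satisfies $\liminf_{N\to\infty}N^2e(N)>0$.*

These statements have the following consequences.

- For the spacecraft above, (2.3) with an analytic integrator, restricted to a compact set, is an analytic model. The best order of an analytic model is therefore exactly three. The principal moments $4$ and $3\pm\sqrt2$ are those of a physical body.
- The model (2.3) evolves on the group and inherits every property of $\Phi$ that is preserved under composition.
- The replacement of $u$ by $\bar u$ does not depend on the vector fields or on the state.

**Remark 2.6.** Our bound on $K$ is explicit but very large, and we make no claim of computational efficiency. Theorem 2.5 concerns whole sets of trajectories. It does not prevent the optimal value of an individual problem from converging faster.

### 2.1. Problem 1

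As in [12], we impose state constraints at the sampling instants:
$$\text{minimize } c_N(\xi(T))\quad\text{subject to (2.2) and}\quad g_t(\xi(th))\le0,\quad t=1,\dots,N. \tag{2.6}$$
The function $c_N$ and all components of the $g_t$ are Lipschitz, with a constant independent of $t$ and $N$. Equality constraints are written as pairs of inequalities.

**Corollary 2.7.** *Under Assumption 2.1 there is a constant $C$ such that the following holds for all large $N$. Suppose that (2.6) is feasible, with optimal value $\mathscr J_N$. Then the problem of minimizing $c_N(\xi_N)$ subject to (2.3) and $g_t(\xi_t)\le Ch^3$ has a solution. The step control of any solution, applied to (2.2), gives*
$$c_N(\xi(T))\le\mathscr J_N+2Ch^3,\qquad g_t(\xi(th))\le2Ch^3\quad(t=1,\dots,N).$$

A running cost $c(\xi)+\rho(u)$ is also covered when $c$ is smooth and $\rho$ is convex and piecewise affine, as for fuel. One adds a state with derivative $c(\xi)+u_{m+1}$, where $\rho(u)\le u_{m+1}\le\max_U\rho$. Strictly convex control costs, and state constraints between sampling instants, are not covered.

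In [12] the group increment depends only on the state. To put (2.3) in that form, append the action to $x$, choose it one step in advance, and add an idle initial step. The action set is convex and the increments are close to the identity. For smooth $c_N$ and $g_t$, the PMP of [12] therefore gives necessary conditions for the solutions in Corollary 2.7.

### 2.2. Problem 2

Let $Q_0,\dots,Q_r$ be polynomials of degree at most two in $(s,x)$, not necessarily convex, and let $X\subset\mathbb R^m$ be closed. Consider
$$\begin{gathered}\text{minimize }\int_0^1Q_0(s,x)\,ds\quad\text{subject to}\quad \dot x\in U,\quad x(0)=0,\quad x(1)\in X,\\ \int_0^1Q_i(s,x)\,ds\le0\quad(i=1,\dots,r).\end{gathered} \tag{2.7}$$

**Corollary 2.8.** *Under (A-iii), the range of $M$ is semialgebraic. If (2.7) is feasible, it has an optimal step control with at most $K$ pieces, where $K$ is independent of $r$, the $Q_i$ and $X$.*

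## 3. Proof of the Third-Order Theorem (Theorem 2.4)

**Sketch of proof.**

- **Step (I)** reduces part 1, by induction on $m$, to a claim about certain extremal controls.
- **Step (II)** derives first and second order conditions for these controls.
- **Step (III)** shows that too many changes of direction contradict these conditions.
- **Step (IV)** deduces part 2.

The use of an initial constant arc in Step (I) is a standard device, also used in [3]. Bounding switchings by the index of a second variation goes back to Agrachev and Gamkrelidze [2]. Our variations, which transfer time between different occurrences of a velocity, were suggested by Stoll's work on two-step nilpotent groups [13].

### 3.1. Step (I). Reduction to extremal controls

Set
$$d=3m+\tfrac12m(m+1),\qquad L=(d+1)(4d+6),\qquad D=(m+1)2^{\ell+1},\qquad B=L^D.$$
We prove part 1 with $K(0,\ell)=1$ and $K(m,\ell)=2B\,K(m-1,\ell)$.

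The case $m=0$ is trivial. An affine map of the control space acts linearly on $z$. Hence the induction hypothesis covers all polytopes of dimension less than $m$ with at most $\ell$ facets, and we may assume $\dim U=m\geq1$.

Three entries of $M$ involve only $z_0(s)=s$ and are constant. Thus $M$ takes values in an affine space $\mathcal A$ of dimension $d$. The set of paths $z$ is compact in the uniform norm, so the range $\mathcal M$ of $M$ is compact.

Let $\tilde u$ be the restriction of $u$ to $[\alpha,\beta]$, rescaled to $[0,1]$. Then
$$z(\alpha+(\beta-\alpha)s)=z(\alpha)+(\beta-\alpha)\tilde z(s). \tag{3.1}$$
Consequently, if $u$ is fixed outside $[\alpha,\beta]$, then $M(u)$ depends only on $M(\tilde u)$. When $\alpha<\beta=1$, this dependence is an affine bijection of $\mathcal A$.

Call an interval *full* for $u$ if no proper linear subspace of $\mathbb R^{m+1}$ contains $v(s)$ for almost every $s$ in that interval.

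**Claim 3.1.** *If $M(u)$ is a nearest point of $\mathcal M$ to some $\nu\in\mathcal A\setminus\mathcal M$, then $[0,1]$ does not contain $B$ disjoint open full intervals.*

We first deduce part 1 from the claim. For such a control $u$, put $s_0=0$, and let $s_{i+1}$ be the largest $s\in[s_i,1]$ for which $(s_i,s)$ is not full. It exists because the essential span of $v$ on an increasing union of intervals is attained on one of them.

If $s_{i+1}=s_i<1$, every interval $(s_i,s)$ would be full and would contain a full interval $(s',s)$ with $s'>s_i$. This would give infinitely many disjoint full intervals. So the $s_i$ increase strictly until they reach $1$. Since $(s_i,s_{i+2})$ is full whenever $s_{i+1}<1$, the claim gives $s_{2B-1}=1$.

On each nonempty $(s_i,s_{i+1})$, the control lies almost everywhere in a hyperplane section of $U$. This is a polytope of lower dimension with at most $\ell$ facets. By induction and (3.1), $M(u)$ is attained with at most
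$$K'=(2B-1)K(m-1,\ell)$$
pieces. Nearest points to exterior points are dense in $\partial\mathcal M$, and the moments attained with at most $K'$ pieces form a compact set. Hence $K'$ pieces suffice on all of $\partial\mathcal M$.

Now let $\mu\in\mathcal M$ and fix $u^0\in U$. By compactness there is a largest $\alpha$ such that $\mu=M(u)$ for a control equal to $u^0$ on $[0,\alpha]$. If $\alpha=1$, we are done. Otherwise the rescaled restriction to $[\alpha,1]$ satisfies $M(\tilde u)\in\partial\mathcal M$. Indeed, the affine bijection $M(\tilde u)\mapsto M(u)$ depends continuously on $\alpha$, so an interior point would allow $\alpha$ to increase. Thus $K'+1\le K(m,\ell)$ pieces suffice.

### 3.2. Step (II). First and second order conditions

Let $u$ be as in Claim 3.1, and write
$$\lambda=M(u)-\nu=(b,c,\tfrac12A)\ne0.$$
Here $A$ is symmetric and $b_0=c_0=A_{00}=0$. Every control $u'$ satisfies
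$$\langle\lambda,M(u')-M(u)\rangle\ge-\tfrac12|M(u')-M(u)|^2. \tag{3.2}$$

**The maximum condition.** Define
$$p(s)=-b-\int_s^1(c+Az),\qquad\text{so that}\qquad \dot p=c+Az,\quad \ddot p=Av.$$
The derivative of $\langle\lambda,M\rangle$ in a direction $\delta v$ is $-\int p\cdot\delta v$. Applying (3.2) to convex variations gives
$$p(s)\cdot v(s)=\sigma(s):=\max_{e\in V}p(s)\cdot e\quad\text{a.e.},\qquad V=\{1\}\times U.$$
In particular, for almost every $s$,
$$\sigma(s+\varepsilon)+\sigma(s-\varepsilon)-2\sigma(s)\ge v(s)\cdot\big(p(s+\varepsilon)+p(s-\varepsilon)-2p(s)\big).$$
Divide by $\varepsilon^2$ and use dominated convergence. In the sense of distributions,
$$\ddot\sigma\ge v^\top Av. \tag{3.3}$$

For a nonempty face $F$ of $V$, including $V$ itself, let $T_F$ be the set of times at which the set of maximizers is exactly $F$. For vertices $e,e'$ of $F$, we have $p\cdot e=p\cdot e'=\sigma$ on $T_F$.

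A Lipschitz function has derivative zero almost everywhere on its zero set. Applying this fact twice gives
$$\dot p\cdot e=\dot\sigma,\qquad (e-e')^\top Av=0\qquad\text{a.e. on }T_F.$$
Remove null sets from the $T_F$ so that these relations, and $v\in F$, hold throughout $T_F$. By convexity they hold for all $e,e'\in F$. For $r,s\in T_F$, symmetry of $A$ gives
$$v(r)^\top Av(r)=v(r)^\top Av(s)=v(s)^\top Av(s).$$
This common value is a constant $P_F$. With
$$y(s)=\dot p(s)+(1-s)Av(s),$$
we obtain
$$v(r)\cdot y(s)=\dot\sigma(s)+(1-s)P_F\qquad(r,s\in T_F). \tag{3.4}$$

**Changes of time.** Let $w\in L^\infty(0,1)$ have mean zero, and put $\zeta(s)=\int_0^swv$. For small $\varepsilon$, the zeroth coordinate of $z_\varepsilon=z+\varepsilon\zeta$ is a bi-Lipschitz increasing bijection of $[0,1]$. Parametrized by this coordinate, $z_\varepsilon$ is the path of an admissible control. Its moments are
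$$M_\varepsilon=\Big(z_\varepsilon(1),\ \int_0^1z_\varepsilon(1+\varepsilon w),\ \int_0^1z_\varepsilon z_\varepsilon^\top(1+\varepsilon w)\Big).$$
The coefficient of $\varepsilon^2$ in $\langle\lambda,M_\varepsilon\rangle$ is
$$\mathcal H(w)=\int_0^1\big(\tfrac12\zeta^\top A\zeta+w\,\dot p\cdot\zeta\big)=\iint_{r<s}w(r)w(s)\,v(r)\cdot y(s)\,dr\,ds. \tag{3.5}$$
The coefficient of $\varepsilon$ in $M_\varepsilon$ is a linear function of $w$ with values in a $d$-dimensional space. On its kernel, (3.2) gives $\mathcal H\ge0$. Therefore:

> **(H)** The form $\mathcal H$ is not negative definite on any $(d+1)$-dimensional space of mean-zero functions.

### 3.3. Step (III). Proof of Claim 3.1

Suppose that there are $B=L^D$ disjoint open full intervals.

**(a) Selection of intervals.** Put $X=(v,y)$. For an interval $I$, define the linear spaces
$$S_F(I)=\Big\{\int_{I\cap T_F}wX:\ w\in L^\infty\Big\}\subset\mathbb R^{2m+2}.$$
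They increase with $I$. Moreover, $X(s)\in S_F(I)$ for almost every $s\in I\cap T_F$. There are at most $2^\ell$ faces, so every nonempty open interval satisfies
$$1\le\delta(I):=\sum_F\dim S_F(I)\le D.$$

Divide the given intervals into $L$ consecutive groups of equal size. If the convex hull of some group has smaller $\delta$ than the convex hull of the whole family, repeat the procedure within that group. Such a decrease can occur at most $D-1$ times.

We therefore find an open interval $J$ containing disjoint open full intervals $J_1<\dots<J_L$ such that
$$S_F(J_i)=S_F(J)=:S_F\qquad\text{for all }i\text{ and }F.$$
Say that $F$ *occurs* if $S_F\neq\{0\}$. Since $v_0=1$, the set $T_F$ then meets every $J_i$ in positive measure. If $F$ does not occur, $T_F\cap J$ is null.

**(b) Variations on one face.** Choose an occurring face $F_*$ with the least value $P=P_{F_*}$. By (3.3),
$$\gamma(s)=\dot\sigma(s)+(1-s)P$$
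agrees almost everywhere on $J$ with a bounded nondecreasing function.

Let $w$ have mean zero and vanish outside $J\cap T_{F_*}$, and put $W(s)=\int_0^sw$. By (3.4) and (3.5),
$$\mathcal H(w)=\int_J Ww\,\gamma\,ds=-\tfrac12\int_JW^2\,d\gamma. \tag{3.6}$$

Split $J_1,\dots,J_L$ into $d+1$ consecutive groups of $4d+6$ intervals. For each group, choose $w$ supported on the parts of its first and last intervals that lie in $T_{F_*}$, with integral $1$ on the first and $-1$ on the last. The resulting functions $W$ are nonzero on disjoint sets, so $\mathcal H$ is diagonal on these $d+1$ variations.

By (H) and (3.6), one group has $\int W^2d\gamma=0$. On the open interval $I$ between its first and last members we have $W=1$. Thus $\gamma$ equals a constant $\gamma_0$ on $I$, and $I$ contains $4(d+1)$ of the $J_i$.

On $I$ we now have $\ddot\sigma=P$. Every occurring face occupies positive measure in $I$, so (3.3) and the minimality of $P$ give $P_F=P$ for all of them.

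Define the bilinear form
$$\beta\big((v,y),(v',y')\big)=v\cdot y'-\gamma_0v_0v_0'.$$
By (3.4), $\beta(X(r),X(s))=0$ for almost all $r,s\in I\cap T_F$. Hence $\beta$ vanishes on $S_F\times S_F$ for every $F$. For mean-zero $w$ we have $\iint_{r<s}w(r)w(s)=0$, and so
$$\mathcal H(w)=\iint_{r<s}w(r)w(s)\,\beta(X(r),X(s))\,dr\,ds. \tag{3.7}$$

**(c) Variations on two faces.** Let $Y\in S_F$ and $Y'\in S_{F'}$. Divide the intervals $J_i\subset I$ into $d+1$ consecutive quadruples.

For each quadruple choose $w$, supported in its four intervals on $T_F,T_{F'},T_F,T_{F'}$ respectively, such that the four integrals of $wX$ are
$$Y,\quad Y',\quad -Y,\quad -Y'.$$
This is possible by (a). Then $\int wX=0$, and in particular $w$ has mean zero.

In (3.7), pairs of times from the same interval contribute nothing. Adding the six remaining terms gives
$$\mathcal H(w)=\beta(Y,Y')-\beta(Y',Y).$$
Variations from different quadruples are $\mathcal H$-orthogonal, since each has $\int wX=0$. By (H), the displayed number is nonnegative. Replacing $Y$ by $-Y$ shows that it is zero.

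It follows that $v(r)\cdot y(s)=v(s)\cdot y(r)$ for almost every $(r,s)\in I^2$. With $\kappa(r,s)=v(r)^\top Av(s)$, this says
$$v(r)\cdot\dot p(s)-v(s)\cdot\dot p(r)=(s-r)\kappa(r,s).$$
Apply $\partial_r\partial_s$ in the sense of distributions. Since $\ddot p=Av$, the left side becomes $\partial_r\kappa-\partial_s\kappa$. The right side becomes
$$\partial_r\kappa-\partial_s\kappa+(s-r)\partial_r\partial_s\kappa.$$
Hence $\partial_r\partial_s\kappa=0$ off the diagonal of $I^2$. For test functions $\phi,\psi$ supported in two different intervals $J_i,J_j\subset I$, we obtain
$$\Big(\int\dot\phi\,v\Big)^{\!\top}A\Big(\int\dot\psi\,v\Big)=0.$$

The vectors $\int\dot\phi\,v$ fill $\{0\}\times\mathbb R^m$. Otherwise some nonzero linear function of $u$ would be constant almost everywhere on $J_i$, contrary to fullness. The same holds for $\psi$. Thus the lower right $m\times m$ block of $A$ vanishes.

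**(d) Conclusion.** For $i\ge1$ we now have
$$\dot p_i=c_i+A_{i0}s,\qquad p_i(1)=-b_i.$$
So $(p_1,\dots,p_m)$ is a polynomial of degree at most two. It is not identically zero, because $\lambda\ne0$.

Consider the polynomials $p\cdot(e-e')$ for pairs of vertices of $V$. Those that are not identically zero have fewer than $4^\ell\le B$ roots in total. One of our $B$ full intervals therefore contains none of these roots. On it the maximizing face is constant, and it is a proper face because $\dim U=m$. This contradicts fullness, and proves Claim 3.1 and part 1.

### 3.4. Step (IV). The error estimate

**Lemma 3.2.** *Under Assumption 2.1, let $M(u)=M(\bar u)$. The solutions of (2.2) driven by $u(\tau/h)$ and $\bar u(\tau/h)$ from the same state differ at time $h$ by $O(h^4)$. The estimate is uniform in the controls and over compact sets of initial states.*

*Proof.* See Appendix B.1. ∎

Work in a compact neighborhood of the compact set in (A-i). There, one step of (2.3) differs by $O(h^4)$ from the exact flow of its step control. The exact flows over one step have Lipschitz constants at most $e^{C_1h}$.

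Given any control on $[0,T]$, apply part 1 on each sampling interval to choose the actions. By Lemma 3.2, the errors $\epsilon_t=|\xi_t-\xi(th)|$ satisfy
$$\epsilon_0=0,\qquad \epsilon_{t+1}\le e^{C_1h}\epsilon_t+C_2h^4.$$
For small $h$, induction keeps $\xi_t$ in the neighborhood and gives $\epsilon_t\le Ch^3$.

Conversely, given any sequence of actions, the same recursion compares its trajectory with the solution driven by its own step control. This proves part 2. ∎

## 4. Examples: Proof of the Order Barriers (Theorem 2.5)

A lower bound on the one-step error would not suffice, because a model with memory might cancel errors between steps. The next lemma excludes this. Its proof is a dimension count, similar in spirit to Abelson's bounds on information transfer [1].

Fix an o-minimal structure and a definable set $\mathcal B\subset\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^2$. Read $(h,\eta,\eta',a,c)\in\mathcal B$ as a *move* from $\eta$ to $\eta'$ with *label* $(a,c)$.

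For each $h$ in a sequence tending to zero, suppose that two subsets of $\mathbb R^k$ and an integer $n$ are given, with $n\to\infty$. A *run* is a chain of $n$ consecutive moves from the first subset to the second.

**Lemma 4.1.** *Let $\mathcal R\subset\mathbb R^2$ be nonempty and compact. Suppose that, as $h\to0$:*

- *(R-i) for any choice of runs, with labels $(a_i,c_i)$, there are $(a_i',c_i')\in\mathcal R$ such that $\max_i|a_i-a_i'|\to0$ and $\sum c_i\ge\sum c_i'-o(n)$;*
- *(R-ii) for any periodic sequence $(a_i',c_i')$ in $\mathcal R$, there are runs such that $\max_i|a_i-a_i'|\to0$ and $\sum c_i\le\sum c_i'+o(n)$.*

*Then the convex function*
$$\Sigma(\lambda)=\max_{(a,c)\in\mathcal R}(\lambda a-c)$$
*is differentiable outside a finite set, and $\Sigma'$ is definable.*

*Proof.* See Appendix B.2. ∎

### 4.1. The fully actuated spacecraft

Suppose that an analytic model has $e(N)=o(h^3)$ along a sequence of $N$. For a $3\times3$ matrix $F$, define $\operatorname{sk}F\in\mathbb R^3$ by $\widehat{\operatorname{sk}F}=(F-F^\top)/2$.

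A move consists of two consecutive transitions whose outputs $(R^i,\Pi^i)$, $i=0,1,2$, satisfy
$$|\Pi^0|,\quad|\Pi^1-h(-1,0,1)|,\quad|\Pi^2|\ \le h^{3/2}. \tag{4.1}$$
With $\Theta^i=\operatorname{sk}\big((R^{i-1})^\top R^i\big)$, its label is
$$a=h^{-2}(J\Theta^1)_2,\qquad c=7h^{-4}\big(2h\Pi^1_1+h^2-4\Theta^1_1-4\Theta^2_1\big). \tag{4.2}$$

Take $n=\lfloor N/2\rfloor$. Runs start at an initial state of the model and end at a state from which the remaining $N-2n$ transitions are possible. Each run therefore extends to a trajectory of the model.

**Labels of true motions.** Consider a solution of (2.1) with $\Pi=O(h)$, on two steps beginning at time $\tau_0$. For $s\in[0,2]$, put
$$x(s)=\frac{\Pi(\tau_0+hs)}h,\qquad y(s)=\int_{\lfloor s\rfloor}^sx,\qquad \varphi(s)=\begin{cases}s,&s\le1,\\s-2,&s>1.\end{cases}$$
Then $\dot x=u+h^2\,x\times J^{-1}x$. Picard iteration of the kinematic equation gives
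$$\Theta^i=h^2\int_{i-1}^iJ^{-1}x+\frac{h^4}2\int_{i-1}^i(J^{-1}y)\times(J^{-1}x)+O(h^6).$$
For the given matrix $J$, we have $(J^{-1}x)_1=x_1/4$ and
$$7\big((J^{-1}y)\times(J^{-1}x)\big)_1=y_2x_3-y_3x_2,\qquad 7(x\times J^{-1}x)_1=x_2^2-x_3^2-2x_2x_3.$$
Using $\int_0^2\varphi\dot x_1=2x_1(1)-\int_0^2x_1$ and $\int_0^2|\varphi|=1$, we find
$$a=\int_0^1x_2+O(h^2),\qquad c=\frac7{h^2}\int_0^2(\varphi u_1+|\varphi|)+\mathcal C(x)+O(h^2), \tag{4.3}$$
where
$$\mathcal C(x)=\int_0^2\big[\varphi\,(x_2^2-x_3^2-2x_2x_3)-2(y_2x_3-y_3x_2)\big]\,ds.$$
The first term in $c$ is nonnegative.

**Stability of the labels.** Perturb all the samples of such a solution by $o(h^3)$, and write the perturbed matrices as $R_t(I+E_t)$. Since $R_t^\top R_{t+1}=I+O(h^2)$, the corresponding $\Theta$ changes by
$$\operatorname{sk}E_{t+1}-\operatorname{sk}E_t+o(h^5).$$
Each label $a$ therefore changes by $o(1)$. In the sum of the labels $c$, the terms $\operatorname{sk}E_t$ telescope. That sum changes by
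$$h^{-4}\big(n\,o(h^4)+o(h^3)\big)=o(n).$$

**The hypotheses of Lemma 4.1.** Let $\mathcal P$ be the compact set of Lipschitz paths $x:[0,2]\to\mathbb R^3$ with
$$\dot x\in[-1,1]^3,\qquad x(0)=x(2)=0,\qquad x(1)=(-1,0,1).$$
Put $\mathcal R=\{(\int_0^1x_2,\mathcal C(x)):x\in\mathcal P\}$.

Any run is within $o(h^3)$ of a sampled solution. This solution has $\Pi=O(h)$ throughout, by (4.1) and because $|\Pi|$ is $\sqrt3$-Lipschitz. By the Arzelà–Ascoli theorem, its rescaled paths $x$ are uniformly $o(1)$-close to $\mathcal P$. Formula (4.3) and the stability estimate give (R-i).

For (R-ii), concatenate a periodic sequence of paths in $\mathcal P$ and use their derivatives as the torque. Use zero torque on a possible last unpaired step. The primitive $\bar\Pi$ of this torque is $O(h)$, and $\frac d{d\tau}(\Pi-\bar\Pi)=O(|\Pi|^2)$. Hence $\Pi=\bar\Pi+O(h^2)$ on $[0,T]$.

A model trajectory within $o(h^3)$ of this solution satisfies (4.1), and so gives a run. The boundary conditions in $\mathcal P$ force $u_1=-1$ on $[0,1]$ and $u_1=1$ on $[1,2]$. Thus the first term of $c$ in (4.3) vanishes, and (R-ii) follows.

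**The contradiction.** On $[0,1]$, paths in $\mathcal P$ have $x_3=s$, and
$$\int_0^1(y_2x_3-y_3x_2)=\int_0^1(\tfrac12-s^2)x_2.$$
The contribution of $[0,1]$ to $\mathcal C$ is therefore $\int_0^1(sx_2^2-x_2)-\frac14$. The part of the path on $[1,2]$ can be chosen independently. Consequently,
$$\Sigma(2\varepsilon-1)=\mathrm{const}+\max\int_0^1(2\varepsilon x_2-sx_2^2)\,ds,$$
where $x_2$ ranges over the $1$-Lipschitz functions vanishing at $0$ and $1$.

All these functions satisfy $x_2\le\min\{s,1-s\}$. For $\varepsilon>0$, the unique pointwise maximizer under this bound is
$$x_2=\min\{s,\ \varepsilon/s,\ 1-s\},$$
and it is $1$-Lipschitz. Hence
$$\Sigma'(2\varepsilon-1)=\int_0^1\min\{s,\varepsilon/s,1-s\}\,ds=\frac\varepsilon2\log\frac1\varepsilon+O(\varepsilon).$$

As $\varepsilon\downarrow0$, a globally subanalytic function is either eventually zero or asymptotic to $C\varepsilon^q$ with $C\ne0$ and $q$ rational [7]. This contradicts Lemma 4.1 and proves part 1. ∎

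### 4.2. A system with noncommuting control fields

Suppose that a definable model of (2.5) has $e(N)=o(h^2)$ along a sequence. A move is now one transition with $|(x_1,x_2)|\le h^{3/2}$ at both ends. Its label is
$$(a,c)=(h^{-2}\Delta x_3,\ h^{-3}\Delta x_4),$$
where $\Delta$ denotes the increment. Runs have $n=N$ moves, start at an initial state, and end anywhere.

Let $\mathcal R$ be the compact set of pairs $(x_3(1),x_4(1))$ for solutions of (2.5) on $[0,1]$ with $x(0)=0$ and $x_1(1)=x_2(1)=0$.

An error $o(h^2)$ in the samples changes each $a$ by $o(1)$, and changes the telescoping sum of the $c$ by $o(n)$. The system is invariant under scaling $(\tau,x_1,x_2,x_3,x_4)$ with weights $(1,1,1,2,3)$, and under translations of $x_3$ and $x_4$. Compactness of its set of trajectories gives (R-i), and concatenation of rescaled loops gives (R-ii).

On a loop we have $\int(u_2+u_3)=\frac12$. For $(a,c)\in\mathcal R$ and $b=2a$, it follows that
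$$c-2a^2=\int_0^1\big[x_2^2u_1+(x_1-b)^2u_2+(x_2-b)^2u_3+x_1^2u_4\big]\ge0.$$

Suppose that equality holds and $b>0$. The planar path can then move only to the right on $x_2=0$, up on $x_1=b$, to the left on $x_2=b$, and down on $x_1=0$. Away from the four corners its speed is one. It spends zero time at the corners, because no permitted velocity there is zero.

A closed path of this kind goes around the square of side $b$ an integer number $l\ge1$ of times. Thus $4bl=1$ and $a=1/(8l)$. Conversely, each such circuit gives equality.

Therefore $\Sigma(\lambda)\le\lambda^2/8$, and for $\lambda>0$ equality holds exactly at the points $\lambda=1/(2l)$. The function $\Sigma'(\lambda)-\lambda/4$ changes sign infinitely often, so it is not definable. This contradicts Lemma 4.1 and proves part 2. ∎

**Remark 4.2.** The obstruction in §4.1 is a logarithm. We do not know whether all systems satisfying Assumption 2.1, with analytic data, admit fourth-order models when unrestricted exponentials and logarithms are allowed. The least possible $K$ for $U=[-1,1]^3$ also remains to be determined.

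## Appendix A. Proofs of Corollaries 2.7 and 2.8

### A.1. Proof of Corollary 2.7

Let $C$ be the constant of Theorem 2.4 multiplied by the common Lipschitz constant. Every feasible solution of (2.6) has a nearby model trajectory with $g_t(\xi_t)\le Ch^3$ and with cost larger by at most $Ch^3$. The discrete problem is therefore feasible, and its value is at most $\mathscr J_N+Ch^3$.

Its minimum is attained, by continuity and compactness of the action set. Passing from a minimizer to the solution driven by its step control changes the cost and each constraint by at most another $Ch^3$. ∎

### A.2. Proof of Corollary 2.8

By Theorem 2.4, the range of $M$ is the image of $\Delta_K\times U^K$ under a polynomial map. It is therefore compact and semialgebraic. The endpoint and all the integrals in (2.7) are affine functions of $M(u)$. A minimizing value of $M$ thus exists, and it is attained with at most $K$ pieces. ∎

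## Appendix B. Proofs

### B.1. Proof of Lemma 3.2

For small $X\in\mathbb R^m$, let $\Psi_X$ be the time-one flow of $\sum X_if_i$. By (A-ii), $\partial_{X_i}\Psi_X=f_i\circ\Psi_X$. We use the classical Goh transformation
$$\xi(\tau)=\Psi_{X(\tau)}(\eta(\tau)),\qquad X(\tau)=\int_0^\tau u(\tau'/h)\,d\tau'.$$
It gives $\dot\eta=g(\eta,X)$, where $g(\eta,X)=(D\Psi_X(\eta))^{-1}f_0(\Psi_X(\eta))$ is smooth.

In a chart, put
$$g_1(\eta,X,X')=\partial_\eta g(\eta,X)\,g(\eta,X'),\qquad g_2(\eta)=\partial_\eta g_1(\eta,0,0)\,g(\eta,0).$$
Since $X=O(h)$, three applications of the fundamental theorem of calculus give
$$\eta(h)=\eta_0+\int_0^hg(\eta_0,X(\tau))\,d\tau+\int_0^h\!\!\int_0^\tau g_1(\eta_0,X(\tau),X(\tau'))\,d\tau'd\tau+\frac{h^3}6g_2(\eta_0)+O(h^4).$$

Expand the first integrand to second order in $X$, and the second to first order in $(X,X')$. Up to $O(h^4)$, the point $\eta(h)$ depends on the control only through
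$$\int_0^h X,\qquad\int_0^h\tau X,\qquad\int_0^h XX^\top.$$
These quantities and $X(h)$ are determined by $h$ and $M(u)$. Hence so is $\xi(h)$, up to $O(h^4)$. A finite cover by charts gives uniformity. ∎

### B.2. Proof of Lemma 4.1

We use the following standard facts [7].

- A definable set is a finite union of definable $C^1$ submanifolds.
- Closures and projections are definable and do not increase dimension.
- In a definable family, the parameters whose fibers have a given dimension $i$ form a definable set $P$. The part of the family over $P$ has dimension $\dim P+i$.
- For a definable planar set of dimension at most one, the line can be cut at finitely many points so that, over each remaining interval, the set consists of finitely many disjoint graphs of continuous definable functions.

Let $\Gamma$ be the set of pairs $(\lambda,a)$ such that some $(a,c)\in\mathcal R$ attains $\Sigma(\lambda)$. We first show that $\Gamma$ lies in a definable set of dimension at most one.

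**A set of small dimension.** Put $j=2k+2$. For each $(h,\eta,\eta')$, let $Y(h,\eta,\eta')\subset\mathbb R^j\times\mathbb R$ be the closure of the set of points
$$(a_1,\dots,a_j,\ c_1+\dots+c_j)$$
arising from chains of $j$ moves from $\eta$ to $\eta'$. These sets form a definable family.

A vector $\nu$ is a *Fréchet normal* to $Y$ at $y\in Y$ if $\nu\cdot(y'-y)\le o(|y'-y|)$ as $y'\to y$ in $Y$. Let $Z\subset\mathbb R^{2j}$ consist of the pairs $(\boldsymbol\lambda,\mathbf a)$ such that $(\boldsymbol\lambda,-1)$ is a Fréchet normal to some $Y(h,\eta,\eta')$ at some point $(\mathbf a,c)$. This set is definable.

At a point of an $i$-dimensional submanifold contained in $Y$, every Fréchet normal is orthogonal to that submanifold. Those with last coordinate $-1$ therefore form a set of dimension at most $j-i$. So each member of the family contributes dimension at most $j$, and
$$\dim\overline Z\le j+2k+1<2j.$$

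**The inclusion $\Gamma^j\subset\overline Z$.** Take $(\lambda_i,a_i')\in\Gamma$ for $i=1,\dots,j$, with corresponding maximizers $(a_i',c_i')$. Write $\boldsymbol\lambda$ and $\mathbf a'$ for the resulting vectors, and extend the sequences periodically.

By (R-i), any choice of runs satisfies
$$\sum_{i=1}^n(c_i-\lambda_ia_i)\ge-\sum_{i=1}^n\Sigma(\lambda_i)-o(n). \tag{B.1}$$
The runs supplied by (R-ii) attain this bound up to $o(n)$. Cut them into $\lfloor n/j\rfloor$ windows of $j$ moves, leaving any remainder unchanged.

Fix $\delta>0$ and put $E(\mathbf a,c)=c-\boldsymbol\lambda\cdot\mathbf a$. For all small $h$, some window has a value of $E$ within $\delta$ of the infimum of $E$ over the set $Y$ determined by its two end states. Otherwise, along a subsequence, we could replace every window by a chain with the same end states and lower each value by at least $\delta$. The resulting runs would violate (B.1).

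For such a window, $E$ is bounded below on the closed set $Y$. Hence
$$E(\mathbf a,c)+|\mathbf a-\mathbf a'|^2$$
attains its minimum on $Y$, at a point $(\mathbf a^*,c^*)$. Comparison with the window itself gives $|\mathbf a^*-\mathbf a'|^2\le\delta+o(1)$. The negative gradient at a minimizer is a Fréchet normal, so
$$\big(\boldsymbol\lambda-2(\mathbf a^*-\mathbf a'),\ \mathbf a^*\big)\in Z.$$
Letting $h\to0$ and then $\delta\to0$ gives $\Gamma^j\subset\overline Z$, after reordering coordinates.

**Passing to one factor.** If $\Gamma^j$ lies in a definable set $Z'$ of dimension less than $2j$, then $\Gamma$ lies in a definable set of dimension at most one. We prove this by induction on $j$, the case $j=1$ being immediate.

For $j>1$, the points of $\mathbb R^2$ over which $Z'$ has a fiber of dimension $2j-2$ form a definable set of dimension at most one. Either that set contains $\Gamma$, or some fiber of smaller dimension contains $\Gamma^{j-1}$ and the induction hypothesis applies.

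**Definability of $\Sigma'$.** Both one-sided derivatives $\Sigma'_\pm(\lambda)$ are first coordinates of maximizers, so their graphs lie in $\Gamma$. After removing finitely many values of $\lambda$, on each remaining interval they lie on the graphs of continuous definable functions $g_1<\dots<g_r$.

Write $\Sigma_+'(\lambda)=g_{i(\lambda)}(\lambda)$. The function $\Sigma'_+$ is right continuous, with left limits $\Sigma'_-\le\Sigma'_+$. Hence, near any point, the index $i$ keeps its value to the right, and is constant and no larger to the left. It is therefore nondecreasing and changes only finitely often.

Away from these finitely many points, $\Sigma'_+$ is continuous and definable. Thus $\Sigma$ is differentiable there, and $\Sigma'$ is definable. ∎
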